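\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wid}{width}

\begin{document}

\title[Response-induced Cuts]{Response-induced Cuts: Outer Approximation for Mixed-Integer Convex Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider optimization over a polytope with $V$ vertices and $p$ integer variables. The objective and the constraints are Lipschitz value functions of unknown lower-level problems, the $i$th of which maximizes a jointly concave function over $m_i$ integer variables. An evaluation returns the optimal values together with maximizers. Let $\tau=p+\sum_i 2^{m_i}$ be fixed. We show that $V^\tau\ell^{O(1)}$ evaluations give an $\eps$-feasible and $\eps$-optimal point or prove infeasibility. Here, $\ell$ is logarithmic in $1/\eps$, the Lipschitz constant, the diameter, and a known bound on the integer variables. The dimension does not enter the bound, and for rational data a variant runs in polynomial time. The exponent $\tau$ is optimal for all $p$ and $m_i$, even for randomized methods. For minimizing one value function with $m$ integer variables over a continuous domain, the best exponent of $\ell$ lies between $2^{m-1}-2$ and $2^{O(m\log m)}$. If only values are returned, the complexity of this problem is $\Theta(V^{2^m}\eps^{1-2^m})$ for normalized data, large $V$, and small $\eps$.
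\end{abstract}

\keywords{Global optimization, Lipschitz optimization, outer approximation, value functions, oracle complexity}
\subjclass[2010]{90C11, 90C26, 90C56, 90C60}
\maketitle

\section{Introduction}

We study how many function evaluations are needed to solve
\begin{equation}\label{P}\tag{P}
\min_x\ r_0(x)\quad\text{s.t.}\quad r_i(x)\le 0\ \ (i=1,\dots,k),\quad x\in\Omega .
\end{equation}
The domain is $\Omega=\{x\in P: x_1,\dots,x_p\in\Z\}$, where the polytope $P=\conv\{v^1,\dots,v^V\}\subset\R^n$ has diameter at most $D>0$ in a given norm $\|\cdot\|$. Each $r_i:\Omega\to\R$, $i=0,\dots,k$, is Lipschitz continuous with a known constant $L>0$ and is the value function of a lower-level problem,
\begin{equation}\label{eq:value}
r_i(x)=\max_{y\in\Z^{m_i}}h_i(x,y).
\end{equation}
The functions $h_i:P\times\R^{m_i}\to\R\cup\{-\infty\}$ are jointly concave and otherwise unknown. The value $-\infty$ expresses convex lower-level constraints. Any number of continuous lower-level variables is allowed, because partial maximization preserves concavity. A linear or concave function corresponds to $m_i=0$.

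An \emph{evaluation} at $x\in\Omega$ returns, for every $i$, the value $r_i(x)$ and a maximizer $y_i(x)$ in \eqref{eq:value}, which we call the \emph{response}. Ties are broken in an arbitrary fixed way. We assume that a number $N$ is known which bounds the absolute values of all entries of the responses, and of $x_1,\dots,x_p$ on $P$. For $\eps>0$, an \emph{$\eps$-solution} is either a correct statement that \eqref{P} is infeasible or a point $\hat x\in\Omega$ with
\[
r_i(\hat x)\le\eps\ \ (i=1,\dots,k),\qquad r_0(\hat x)\le r_0(x)+\eps\ \text{ for all feasible } x .
\]

If $\varphi(x)$ is the optimal cost of a mixed-integer program that is jointly convex in its variables and in the parameter $x$, then an affine function minus $\varphi$ has the form \eqref{eq:value}. Hence \eqref{P} includes the search for a worst-case scenario under convex mixed-integer recourse, as well as constraints that bound a follower's cost from below. Bilevel problems in which the leader's objective depends on the follower's solution itself are not covered.

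Value functions are a leading motivation for the norm-induced cutting method of G\"o\ss, Martin, Pokutta, and Sharma~\cite{GMPS}. That method removes a ball around every infeasible iterate. Its worst-case number of iterations has order $\eps^{-n}$, and this order is unavoidable for general Lipschitz functions~\cite{NY}. However, computing a value function usually produces a lower-level solution as well, which a Lipschitz method discards. We determine what this by-product is worth.

\subsection{Contribution}
Throughout, we write
\[
\tau=p+\sum_{i=0}^k2^{m_i},\qquad \ell=\log_2\Big(2+N+\frac{LD}{\eps}\Big).
\]
The numbers $p,k,m_0,\dots,m_k$ are fixed, and hidden constants may depend on them. They do not depend on $n$, $V$, or the norm.

(i) We introduce an outer approximation method that finds an $\eps$-solution with $O(V^\tau\ell^\gamma)$ evaluations, where $\gamma$ is a constant (Theorem~\ref{thm:main}). For rational data, a variant with a larger logarithmic factor runs in deterministic polynomial time (Theorem~\ref{thm:time}). On a simplex, for instance, the effort is polynomial in both $n$ and $\log(1/\eps)$. This holds although $r_i$ may consist of $(2N+1)^{m_i}$ concave pieces, most of which the method never sees.

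(ii) The exponent $\tau$ is optimal for every choice of $p,k,m_0,\dots,m_k$, also for randomized methods (Theorem~\ref{thm:lowV}).

(iii) For $p=k=0$ and $m_0=m$, we obtain $\gamma=2^{O(m\log m)}$ and show that $\gamma\ge2^{m-1}-2$ is necessary (Theorem~\ref{thm:lowlog}). Without responses, the complexity of the same problem is $\Theta(V^\tau\eps^{1-\tau})$ for $L=1$, $D=2$, $V\ge\tau$, and small $\eps$ (Theorem~\ref{thm:values}). For $m\ge1$, responses therefore improve the dependence on the accuracy exponentially.

The upper bounds rest on a statement about arbitrary maps $F$ from the integer points of $[-N,N]^d$ to those of $[-N,N]^m$, with $d$ and $m$ fixed. Using $(\log N)^{O(1)}$ queries, one can find points of the graph of $F$ whose convex hull contains an \emph{integer} point above every point of the domain.

Section~\ref{sec:method} describes the method, and Section~\ref{sec:correct} proves its correctness. Section~\ref{sec:complexity} contains the upper and lower bounds. Examples and open questions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.

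\subsection{Related Work}

\subsubsection{Lipschitz Optimization}
Implicit Lipschitz constraints on mixed-integer domains are treated in \cite{SSW,GKSW,GMPS}. Instance-dependent bounds for certified Lipschitz optimization are given in \cite{BCG,Zhao}. The methods in these works rely on Lipschitz information and do not use lower-level solutions. Oracle bounds that are logarithmic in $1/\eps$ are known for mixed-integer \emph{convex} minimization, see~\cite{BJKM}. Problem \eqref{P} is non-convex even if it has no integer variables at all.

\subsubsection{Parametric and Reverse Convex Programming}
Kannan~\cite{Kannan} decides linear $\forall\exists$ integer sentences in polynomial time in fixed dimension. Eisenbrand and Shmonin~\cite{ES} allow any number of continuous parameters, and K\"oppe, Queyranne, and Ryan~\cite{KQR} apply this to bilevel programs. These algorithms need the lower level as an explicit linear system, from which they compute flat directions. Here it is nonlinear and hidden, and we cannot even test a pair $(x,y)$ of our own choice. In Appendix~\ref{app}, we borrow Kannan's device of turning a rounded affine function into a new integer variable.

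If all $m_i$ vanish, \eqref{P} is a reverse convex program; see \cite{HJ} for the continuous case and \cite{HG} for the integer case with a boundary hyperplane cover. Corollary~\ref{cor:face} extends the edge property of such programs~\cite{HJ} and the vertex property of worst cases under convex continuous recourse~\cite{Hal}. Its proof uses Doignon's theorem, a familiar tool in parametric integer programming. The idea of counting vertices through reflections and dyadic levels is due to Hayes and Larman~\cite{HL}; see also~\cite{CHKM}. We extend it to integer projections.

\subsubsection{Learning from Queries}
The closest query result we know is by Goldberg and Marmolejo-Coss\'io~\cite{GM}. They learn a partition of a simplex into convex regions with polynomially many label queries, provided that the dimension or the number of regions is constant. Our regions, one for each response $y$, may overlap, and their number is exponential in the bit length of $y$. To pass from small certificates to few queries, we use the halving argument of exact learning, see Heged\"us~\cite{Heg}.

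\section{Response-induced Cut Method}\label{sec:method}

From each evaluation, we keep one index and one response.

\begin{definition}\label{def:cut}
The \emph{label} of $x\in\Omega$ is $(i,y_i(x))$, where $i\ge1$ is the smallest index with $r_i(x)>\eps$, and $i=0$ if there is no such index. For a finite set $S\subseteq\Omega$, let $S_i$ consist of its points whose label has index $i$, and put
\[
K_i(S)=\conv\{(x,y_i(x)):x\in S_i\}.
\]
With $B=\{b\in\R^n: b_1=\dots=b_p=0,\ \|b\|\le\eps/L\}$, the $i$th \emph{response-induced cut} is the condition
\begin{equation}\label{RC}\tag{RC}
(x,y)\notin K_i(S)+B\times\{0\}\qquad\text{for all }y\in\Z^{m_i}.
\end{equation}
We denote by $Q_S$ the set of all $x\in\Omega$ that satisfy \eqref{RC} for $i=0,\dots,k$.
\end{definition}

For a single point, \eqref{RC} removes a ball in the continuous variables, as a norm-induced cut does. For several points, it also interpolates between their responses. Our aim is to reach $Q_S=\emptyset$ with a small set $S$.

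\subsection{The Covering Subproblem}
The evaluation points are selected by solving subproblems of the following kind.

\begin{definition}
Let $\Pi\subseteq[-N,N]^d$, $N\ge2$, be a polytope described by $q$ linear inequalities, and let $X=\Pi\cap\Z^d$. A \emph{labeling} $F$ assigns to each $\xi\in X$ an arbitrary pair $(i,y)$ with $0\le i\le k$ and $y\in\Z^{m_i}\cap[-N,N]^{m_i}$. For $A\subseteq X$, put
\[
K_i^F(A)=\conv\{(\xi,y):\xi\in A,\ F(\xi)=(i,y)\}.
\]
The set $A$ \emph{covers} a point $\xi$ if $(\xi,y)\in K_i^F(A)$ for some $i$ and some $y\in\Z^{m_i}$. It is a \emph{certificate} for $F$ if it covers all of $X$. The \emph{covering problem} is to find a certificate by querying $F$.
\end{definition}

Clearly, $X$ itself is a certificate. In statements about the covering problem, $d$ and $q$ are regarded as fixed, too.

To connect this with \eqref{P}, let $T\subseteq\{1,\dots,V\}$ with $1\le|T|\le\tau$, and let $\Delta_T$ be the standard simplex in $\R^T$. For $\lambda\in\Delta_T$, put $x(\lambda)=\sum_{j\in T}\lambda_jv^j$ and let $z(\lambda)$ consist of the first $p$ coordinates of $x(\lambda)$. With $M=\lceil\tau LD/\eps\rceil$, define
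\begin{equation}\label{eq:Pi}
\Pi_T=\{(z(\lambda),u):\lambda\in\Delta_T,\ u\in\R^T,\ \|u-M\lambda\|_\infty\le 1/2\}.
\end{equation}
For each integer point $\xi\in\Pi_T$, fix some $\lambda(\xi)$ that represents it in \eqref{eq:Pi}. Then $x(\lambda(\xi))\in\Omega$, and we let $F_T(\xi)$ be the label of this point. One query to $F_T$ costs one evaluation.

The polytope $\Pi_T$ lies in a space of dimension $d=p+|T|\le2\tau$ and has at most $\tau2^\tau$ vertices. It is thus a union of $O(1)$ simplices, each described by at most $2d+1\le4\tau+1$ inequalities.

We call a family $\cT$ of such sets $T$ \emph{admissible} if the polytopes $x(\Delta_T)$, $T\in\cT$, cover all faces of $P$ of dimension at most $\tau-1$. By Carath\'eodory's theorem, the family of all such sets is admissible. It has at most $V^\tau$ members.

\medskip
\noindent\textbf{Response-induced Cutting Method (RIC).}
\begin{enumerate}
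\item Choose an admissible family $\cT$.
\item For each $T\in\cT$, split $\Pi_T$ into $O(1)$ simplices and solve the covering problem for $F_T$ on each of them.
\item Let $S$ be the set of all evaluated points. If $S_0=\emptyset$, return ``\eqref{P} is infeasible''. Otherwise, return a minimizer of $r_0$ on $S_0$.
\end{enumerate}

\subsection{Tools}
For a bounded set $G$, let $\wid_a(G)=\sup_{y,y'\in G}a\cdot(y-y')$. A \emph{lattice polytope} is the convex hull of finitely many integer points, and $\dist$ always refers to the maximum norm. We use three classical facts.

\begin{itemize}
\item[(T1)] A finite system of linear inequalities in $m$ variables without an integer solution has a subsystem of at most $2^m$ inequalities without an integer solution~\cite{Doignon}.
\item[(T2)] There are integers $\omega_m=O(m^2)$ such that every convex body $G\subset\R^m$ with at most one interior integer point satisfies $\wid_a(G)\le\omega_m$ for some $a\in\Z^m\setminus\{0\}$. This is the flatness theorem~\cite{KL}, applied to a coset of $2\Z^m$ that misses the interior of $G$.
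\item[(T3)] In fixed dimension $e$, a lattice polytope in $[-N,N]^e$, $N\ge2$, is described by inequalities with integer coefficients of absolute value $N^{O(1)}$. Hence every integer point outside of it has distance at least $N^{-O(1)}$ from it. Every primitive $a\in\Z^e$ is the first row of a unimodular matrix $U_a$ with entries of absolute value $(2\|a\|_\infty)^{O(1)}$, computable in polynomial time. See~\cite{Schrijver}.
\end{itemize}
We fix one matrix $U_a$ for each primitive $a$.

\section{Correctness and Optimality Results}\label{sec:correct}

We begin with two lemmata. The first shows that the cuts are valid. The second shows that it suffices to cut off the low-dimensional faces of $P$.

\begin{lemma}\label{lem:valid}
If $Q_S=\emptyset$, then step (3) returns an $\eps$-solution.
\end{lemma}

\begin{proof}
All points of $S_0$ satisfy the constraints up to $\eps$. This settles the case that \eqref{P} is infeasible. Now let $x$ be any feasible point. Since $x\notin Q_S$, there are $i$, $y\in\Z^{m_i}$, and $\bar x$ with $(\bar x,y)\in K_i(S)$ and $x-\bar x\in B$. The point $\bar x\in P$ agrees with $x$ in the first $p$ coordinates, so $\bar x\in\Omega$. Lipschitz continuity, \eqref{eq:value}, and concavity give
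\[
r_i(x)+\eps\ \ge\ r_i(\bar x)\ \ge\ h_i(\bar x,y)\ \ge\ \min_{x'\in S_i}r_i(x').
\]
For $i\ge1$, the right-hand side exceeds $\eps$, which contradicts feasibility. Thus $i=0$. Hence $S_0\neq\emptyset$, and the displayed inequality is the required bound on the objective.
\end{proof}

\begin{lemma}\label{lem:face}
If $Q_S\ne\emptyset$, then $Q_S$ meets a face of $P$ of dimension at most $\tau-1$.
\end{lemma}

\begin{proof}
Let $x^*\in Q_S$ and fix $i$. The set $C_i=K_i(S)+B\times\{0\}$ is compact and convex, and it contains no point $(x^*,y)$ with $y$ integer. Take the inequalities of a box containing $C_i$. For each of the finitely many integer $y$ with $(x^*,y)$ in the box, add an inequality that is valid for $C_i$ and violated by $(x^*,y)$. After substituting $x=x^*$, this system has no integer solution $y$. By (T1), at most $2^{m_i}$ of its inequalities already have this property.

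Collect these inequalities for all $i$ and write them as $\alpha_l(x)+\beta_l\cdot y\le0$, $l=1,\dots,\kappa$, with $\alpha_l$ affine and $1\le\kappa\le\tau-p$. Every $x\in\Omega$ with $\alpha_l(x)\ge\alpha_l(x^*)$ for all $l$ belongs to $Q_S$, because the systems in $y$ only become tighter. Let
\[
E=\{x\in\R^n: x_j=x_j^*\ (j\le p),\ \alpha_l(x)=\alpha_l(x^*)\ (2\le l\le\kappa)\},
\]
and let $x'$ be a vertex of $P\cap E$ that maximizes $\alpha_1$. Then $x'\in Q_S$. Since $E$ has codimension at most $\tau-1$, every vertex of $P\cap E$ lies in a face of $P$ of dimension at most $\tau-1$.
\end{proof}

\begin{theorem}\label{thm:correct}
RIC returns an $\eps$-solution of \eqref{P}.
\end{theorem}

\begin{proof}
By the two lemmata and admissibility, it suffices to show that no point $x(\lambda)\in\Omega$ with $T\in\cT$ and $\lambda\in\Delta_T$ belongs to $Q_S$. Round $M\lambda$ to a nearest integer vector $u$. Then $\xi=(z(\lambda),u)$ is an integer point of $\Pi_T$, so it is covered in step (2). That is, for some $i$ and some integer $y$ there is a convex combination
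\[
(\xi,y)=\sum_l\mu_l(\xi^l,y^l)
\]
of queried points $\xi^l$ with $F_T(\xi^l)=(i,y^l)$. Put $\bar\lambda=\sum_l\mu_l\lambda(\xi^l)$. Then $(x(\bar\lambda),y)\in K_i(S)$. Moreover, $z(\bar\lambda)=z(\lambda)$ and $\|u-M\bar\lambda\|_\infty\le1/2$. It follows that
\[
\|x(\lambda)-x(\bar\lambda)\|\le D\|\lambda-\bar\lambda\|_1\le D\tau/M\le\eps/L .
\]
Thus $x(\lambda)-x(\bar\lambda)\in B$, and $x(\lambda)$ violates \eqref{RC}.
\end{proof}

\begin{corollary}\label{cor:face}
If \eqref{P} is feasible, it has an optimal solution in a face of $P$ of dimension at most $\tau-1$.
\end{corollary}

\begin{proof}
Choose $\cT$ such that every $x(\Delta_T)$ lies in such a face, and run RIC for a sequence $\eps\to0$. By compactness and continuity, the returned points have an accumulation point with the claimed properties.
\end{proof}

\section{Termination and Problem Complexity}\label{sec:complexity}

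\subsection{Small Certificates}
We first show that every labeling has a certificate of polylogarithmic size. Define
\[
t_0=1,\qquad t_m=1+(3\omega_m+2)\,t_{m-1},
\]
so that $t_m=2^{O(m\log m)}$. For $C\subset\R^d\times\R^m$, let $C_\xi=\{y:(\xi,y)\in C\}$. We say that $(\xi,y)$ lies \emph{over} $\xi$. A pair $(C,\xi)$ is \emph{thin} if $C\subseteq[-N,N]^{d+m}$ is a non-empty lattice polytope, $\xi\in\Z^d\cap[-N,N]^d$, and $C$ has at most one integer point over $\xi$.

\begin{lemma}[Reflection]\label{lem:reflect}
Fix $d$ and $m$, and let $N\ge2$. There is a map $\theta$ from the thin pairs to a set of $O((\log N)^{t_m})$ types with the following property. If $\theta(C,\xi)=\theta(C,\xi')$, then every integer point of $C$ over $2\xi-\xi'$ equals $2v-v'$ for integer points $v,v'\in C$ over $\xi$ and $\xi'$, respectively.
\end{lemma}

\begin{proof}
We use induction on $m$, for all $d$ and $N$ simultaneously. The type first records whether $C_\xi$ is empty.

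\emph{Empty fibers.} If $C_\xi=\emptyset$, the type also records $\lfloor\log_2\dist(\xi,\pi C)\rfloor$, where $\pi$ is the projection onto $\R^d$. By (T3), this number takes $O(\log N)$ values. If $C$ has a point over $2\xi-\xi'$, convexity of the distance gives $\dist(\xi,\pi C)\le\frac12\dist(\xi',\pi C)$, so the types of $\xi$ and $\xi'$ differ. The property therefore holds vacuously.

For $m=0$, nothing more is recorded. If both fibers are non-empty, we take $v=\xi$ and $v'=\xi'$.

\emph{Non-empty fibers, $m\ge1$.} By (T3), there is $\eta=N^{-O(1)}$, independent of $C$, such that the convex body $C_\xi+[-\eta,\eta]^m$ has the same integer points as $C_\xi$. Its width in direction $b$ is the norm
\[
\nu_\xi(b)=\wid_b(C_\xi)+2\eta\|b\|_1 .
\]
Fix a minimizer $a$ of $\nu_\xi$ on $\Z^m\setminus\{0\}$ and put $\mu=\nu_\xi(a)$. The vector $a$ is primitive, and (T2) gives $2\eta\|a\|_1\le\mu\le\omega_m$. In particular, $\|a\|_1\le N^{O(1)}$. Let $z=\lfloor\min_{y\in C_\xi}a\cdot y\rfloor$. Then
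\begin{equation}\label{eq:slab}
0\le a\cdot y-z<\omega_m+1\qquad\text{for all }y\in C_\xi .
\end{equation}
Consider $C^a=\{(\zeta,U_ay):(\zeta,y)\in C\}$ as a lattice polytope in $\R^{d+1}\times\R^{m-1}$, so that the coordinate $a\cdot y$ now belongs to the first factor. For $j\in J=\{-\omega_m,\dots,2\omega_m+1\}$, the pair $(C^a,(\xi,z+j))$ is thin with respect to a common bound $N'=N^{O(1)}$. By induction, it has a type. We let $\theta(C,\xi)$ record
\[
\lfloor\log_2\mu\rfloor,\qquad a\bmod 5,\qquad\big(\theta(C^a,(\xi,z+j))\big)_{j\in J}.
\]
Since $|J|=3\omega_m+2$, there are $O((\log N)^{t_m})$ types.

\emph{Verification.} Let $\xi'$ have the same type as $\xi$, with corresponding data $a',\mu',z'$, and let $(2\xi-\xi',w)\in C$ be an integer point. By convexity,
\begin{equation}\label{eq:half}
\tfrac12(w+C_{\xi'})\subseteq C_\xi ,
\end{equation}
and hence $\nu_{\xi'}\le2\nu_\xi$. The types agree, so $\mu<2\mu'$, and we obtain
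\[
\nu_{\xi'}(a-a')\le2\mu+\mu'<5\mu' .
\]
The vector $(a-a')/5$ is integer and has $\nu_{\xi'}$-norm less than $\mu'$. Thus $a=a'$.

Pick $y'\in C_{\xi'}$ and put $y=(w+y')/2$, which lies in $C_\xi$ by \eqref{eq:half}. The integer
\[
j=a\cdot w-(2z-z')=2(a\cdot y-z)-(a\cdot y'-z')
\]
belongs to $J$ by \eqref{eq:slab}. The integer point $(2\xi-\xi',U_aw)$ of $C^a$ lies over $2(\xi,z+j)-(\xi',z'+j)$, and the points $(\xi,z+j)$ and $(\xi',z'+j)$ have the same type with respect to $C^a$. The induction hypothesis gives the required representation in $C^a$. Applying $U_a^{-1}$ gives it in $C$.
\end{proof}

\begin{theorem}\label{thm:cert}
Every labeling has a certificate of size $O((\log N)^{q+t})$, where $t=\sum_{i=0}^kt_{m_i}$.
\end{theorem}

\begin{proof}
Consider all choices of possibly empty lattice polytopes $C_i\subseteq K_i^F(X)$, $i=0,\dots,k$, such that over each $\xi\in X$ some $C_i$ has an integer point. The choice $C_i=K_i^F(X)$ qualifies. Take one with the smallest total number of integer points.

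Let $v=(\xi,y)$ be a vertex of $C_i$. Then $\xi\in\Pi\cap\Z^d=X$. The polytope $C_i$ has no other integer point over $\xi$, and no $C_j$ with $j\ne i$ has any. Otherwise, we could replace $C_i$ by the convex hull of its integer points other than $v$. Let $W\subseteq X$ be the set of points below the vertices of $C_0,\dots,C_k$. Its size equals the total number of vertices.

For each of the $q$ inequalities of $\Pi$, append to the list $C_0,\dots,C_k$ the convex hull of the integer points in $[-3N,3N]^d$ that violate it. We treat these polytopes as having $m=0$. They do not meet $X$. Now some polytope in the list has an integer point over any given integer point of $[-3N,3N]^d$.

Apply Lemma~\ref{lem:reflect} with $3N$, and assign to each $\xi\in W$ its types with respect to all non-empty polytopes in the list. There are $O((\log N)^{q+t})$ combinations. Suppose that distinct $\xi,\xi'\in W$ receive the same one. Some polytope $C$ in the list has an integer point over $2\xi-\xi'$. By the lemma, this point is $2v-v'$ with integer points $v,v'\in C$ over $\xi,\xi'$. By the uniqueness shown above, $v$ is a vertex of $C$. But $v$ is the midpoint of the distinct points $v'$ and $2v-v'$ of $C$, a contradiction. Hence $|W|=O((\log N)^{q+t})$.

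Finally, each vertex of $C_i$ is a convex combination of at most $d+m_i+1$ points $(\xi,y)$ with $F(\xi)=(i,y)$. The set $A$ of all these $\xi$ satisfies $C_i\subseteq K_i^F(A)$ for $i=0,\dots,k$, so it is a certificate.
\end{proof}

\subsection{Termination}
Theorem~\ref{thm:cert} holds for all labelings, including the one an adversary would choose. This allows us to find a certificate at the cost of one more logarithm.

\begin{lemma}\label{lem:halving}
The covering problem can be solved deterministically with $O((\log N)^{q+t+1})$ queries.
\end{lemma}

\begin{proof}
A \emph{hypothesis} consists of a point $\xi^*\in X$ and polyhedra $R_i\subseteq\R^{d+m_i}$, $i=0,\dots,k$, with two properties. First, no $R_i$ has an integer point over $\xi^*$. Second, $R_i$ is given by at most $2^{m_i}$ inequalities with integer coefficients bounded as in (T3). There are $N^{O(1)}$ hypotheses. An answer $(i,y)$ to the query $\xi$ \emph{refutes} a hypothesis if $(\xi,y)\notin R_i$.

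Let $A$ be the set of points queried so far. If $A$ does not cover some $\xi^*\in X$, then (T3) and (T1) provide a hypothesis with $K_i^F(A)\subseteq R_i$ for all $i$. This hypothesis is unrefuted. It therefore suffices to refute all hypotheses.

Let $\mathcal H\neq\emptyset$ be the set of unrefuted hypotheses. For $\xi\in X$, let $\hat F(\xi)$ be a possible answer that refutes the fewest members of $\mathcal H$. By Theorem~\ref{thm:cert}, the labeling $\hat F$ has a certificate $\hat A$ of size at most $s=O((\log N)^{q+t})$. Every hypothesis is refuted by $\hat F(\xi)$ for some $\xi\in\hat A$. Indeed, otherwise $K_i^{\hat F}(\hat A)\subseteq R_i$ for all $i$, and $\hat A$ would not cover $\xi^*$. Hence there is a point $\xi$ for which $\hat F(\xi)$, and therefore every possible answer, refutes at least $|\mathcal H|/s$ members of $\mathcal H$. We query this point and repeat. After $O(s\log N)$ queries, $\mathcal H$ is empty.
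\end{proof}

\begin{theorem}\label{thm:main}
Let $p,k,m_0,\dots,m_k$ be fixed, and put $\gamma=4\tau+2+\sum_{i=0}^kt_{m_i}$. Then RIC finds an $\eps$-solution of \eqref{P} with $O(|\cT|\,\ell^\gamma)$ evaluations. In particular,
\[
O(V^\tau\ell^\gamma)
\]
evaluations suffice, in every dimension and for every norm.
\end{theorem}

\begin{proof}
Step (2) solves $O(|\cT|)$ covering problems with $d\le2\tau$ and $q\le4\tau+1$. All coordinates in them are bounded by $\max(N,M+1)$, whose logarithm is $O(\ell)$. Apply Lemma~\ref{lem:halving} and Theorem~\ref{thm:correct}.
\end{proof}

As in the oracle model of \cite{GMPS}, this bound does not charge for the computation between evaluations. That computation can be made polynomial, too, at the price of a larger power of the logarithms.

\begin{theorem}\label{thm:time}
Let $p,k,m_0,\dots,m_k$ be fixed, and let $v^1,\dots,v^V,L,D,N,\eps$ be rational. Count each evaluation, and each comparison of a returned value with $\eps$ or with another returned value, as one step. Then an $\eps$-solution of \eqref{P} can be computed deterministically in time polynomial in the binary encoding length of the data.
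\end{theorem}

The proof is given in Appendix~\ref{app}.

\subsection{Problem Complexity}
Two observations are used in all lower bounds.

First, let concave functions $h_b$, $b\in\{0,1\}^m$, be given that are bounded from above. Put $h(\cdot,b)=h_b$ for binary $b$ and $h=-\infty$ elsewhere, and pass to the concave envelope. Binary vectors are extreme points of the cube, so no value with integer $b$ changes. Thus a maximum of $2^m$ concave functions has the form \eqref{eq:value}, and the response names a maximal one. We break ties lexicographically.

Second, suppose that $H$ instances and pairwise disjoint sets $B_1,\dots,B_H$ have the following properties. Outside $B_j$, the evaluations of instance $j$ agree with common reference answers. Every $\eps$-solution of instance $j$ is a point of $B_j$. Then a randomized method that makes at most $e$ evaluations and succeeds on each instance with probability at least $2/3$ satisfies
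\begin{equation}\label{eq:needle}
e\ge 2H/3-1 .
\end{equation}
To see this, fix the random choices and run the method on the reference answers for at most $e$ evaluations. The queries and the output meet at most $e+1$ of the sets. On all other instances, the run is the same and fails. Averaging gives \eqref{eq:needle}. Below, ``method'' always refers to this randomized model.

\begin{theorem}\label{thm:lowV}
Let $p,k,m_0,\dots,m_k$ be arbitrary, $V\ge\tau$, and $\eps<1/(4\tau^2)$. There is a simplex $P$ with at most $V$ vertices on which every method needs at least $\frac23\lfloor V/\tau\rfloor^\tau-1$ evaluations. This holds for the $1$-norm with $L=2$, $D=4$, and $N=1$.
\end{theorem}

\begin{proof}
Put $\kappa=\tau-p$ and $\delta=1/(4\tau^2)$. Let $\lambda$ range over a standard simplex whose coordinates are divided into $\tau$ groups of size $\lfloor V/\tau\rfloor$. Let $w_c(\lambda)$ be the sum of the coordinates in group $c$. Define $P$ as the set of all $x=(z,\lambda)$ with $z_j=w_{\kappa+j}(\lambda)-1/\tau$ for $j=1,\dots,p$. Since $|z_j|<1$, the set $\Omega$ is given by $w_{\kappa+1}=\dots=w_\tau=1/\tau$.

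Identify $c\in\{1,\dots,\kappa\}$ with the pairs $(i,b)$, $b\in\{0,1\}^{m_i}$. The reference instance has the concave pieces
\[
h_c(x)=\delta+w_c(\lambda)-\|\lambda\|_2^2 .
\]
On $\Omega$, we have $\max_{c\le\kappa}w_c\ge1/\tau$, and so $\|\lambda\|_2^2\le\max_j\lambda_j\le\max_{c\le\kappa}w_c$. Therefore
\begin{equation}\label{eq:ref}
\max_{c\le\kappa}h_c(x)\ge\delta\qquad\text{for all }x\in\Omega .
\end{equation}

For each choice $J$ of one coordinate per group, let $\lambda^J$ have the entry $1/\tau$ at these coordinates. Instance $J$ has the pieces
\[
h_c^J(x)=\min\{h_c(x),\ h_c(x)+\|\lambda-\lambda^J\|_2^2-2\delta\}.
\]
The second term is affine, so $h_c^J$ is concave. All partial derivatives of both terms lie in $[-2,1]$, so $L=2$ is a Lipschitz constant. The pieces differ from the reference only on $B_J=\{x:\|\lambda-\lambda^J\|_2^2<2\delta\}$. These sets are disjoint, since distinct points $\lambda^J$ have Euclidean distance at least $\sqrt2/\tau=2\sqrt{2\delta}$.

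At $(0,\lambda^J)\in\Omega$, all pieces of instance $J$ equal $-\delta$. The instance is thus feasible, and all pieces are smaller than $\delta$ at every $\eps$-solution. By \eqref{eq:ref}, every $\eps$-solution lies in $B_J$. Now apply \eqref{eq:needle}.
\end{proof}

Next, we show that the responses cannot be dispensed with.

\begin{theorem}\label{thm:values}
Let $p=k=0$ and $m_0=m\ge1$, so that $\tau=2^m$. Let $L=1$, $D=2$, $N\ge1$, $V\ge\tau$, and $\eps\le1/(4\tau^2)$. If evaluations return values only, then the number of evaluations needed in the worst case over polytopes, norms, and objectives is $\Theta(V^\tau\eps^{1-\tau})$.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:face}, it suffices to evaluate an $\eps$-net of each of at most $V^\tau$ simplices of dimension at most $\tau-1$. This gives the upper bound.

For the lower bound, let $P$ be the standard simplex in $\R^V$ with the $1$-norm, and put $G=\lfloor1/(4\tau\eps)\rfloor\ge\tau$. There are $\binom V\tau\binom{G-1}{\tau-1}$ points $x^*\in P\cap G^{-1}\Z^V$ with exactly $\tau$ positive entries. This number has order $V^\tau\eps^{1-\tau}$. For each such point, let
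\[
r_0(x)=\max_{j:\,x_j^*>0}\ \min\{0,\ x_j^*-x_j-2\eps\},
\]
a maximum of $2^m$ concave $1$-Lipschitz functions. We have $r_0\le0$ and $r_0(x^*)=-2\eps$, so every $\eps$-solution lies in $B_{x^*}=\{x\in P:r_0(x)<0\}$. On this set,
\[
\|x-x^*\|_1=2\sum_j\max\{0,x_j^*-x_j\}<4\tau\eps\le1/G .
\]
Distinct points $x^*$ have distance at least $2/G$, so these sets are disjoint. Apply \eqref{eq:needle} with the reference value $0$.
\end{proof}

Finally, the exponent of $\ell$ has to be exponential in the number of lower-level integer variables, even if the domain is continuous.

\begin{theorem}\label{thm:lowlog}
Let $p=k=0$ and $m_0=m\ge3$. There are a constant $c>0$ and polytopes with a bounded number of vertices, together with parameters $L,D,N,\eps$ for which $\ell\to\infty$, such that every method needs at least $c\,\ell^{\,2^{m-1}-2}$ evaluations.
\end{theorem}

\begin{proof}
Put $n=2^{m-1}-1$. By a theorem of B\'ar\'any, Howe, and Lov\'asz~\cite{BHL}, there are, for arbitrarily large $R$, polytopes $P\subset\R^n$ with the following properties. They are described by a bounded number of inequalities with integer coefficients of absolute value at most $R$, and $P_I=\conv(P\cap\Z^n)$ has at least $c'(\log R)^{n-1}$ vertices, where $c'>0$ depends only on $n$.

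For a vertex $v$ of $P_I$, let $P_v$ be the convex hull of the other integer points of $P$. By (T3) and the bound on the coefficients, there is $G$ with $R\le G\le R^{O(1)}$ such that $\dist(v,P_v)\ge2/G$ for all $v$ and $\dist(z,P)\ge2/G$ for all $z\in\Z^n\setminus P$. Instance $v$ is
\[
r_0(x)=\max\{\psi_v(x),\ G\dist(x,\Z^n)-1\},\qquad\psi_v(x)=\min\{0,\ 1-G\dist(x,P_v)\}.
\]
The function $\psi_v$ is concave, and
\[
\dist(x,\Z^n)=\max_{j\le n}\ \max_{y\in\Z}\ \big(\tfrac12-|x_j-y-\tfrac12|\big).
\]
Thus $r_0$ has the form \eqref{eq:value}: we use $m-1$ binary variables to select one of $n+1$ concave functions of $(x,y)$, and $y$ is the remaining integer variable. When $\psi_v$ is selected, we require $y=0$. The reference instance has $0$ in place of $\psi_v$.

The sets $B_v=\{x:\|x-v\|_\infty\le1/G\}$ are disjoint for $G>2$. Let $x\in P\setminus B_v$. If $\dist(x,\Z^n)>1/G$, then the second term of $r_0$ is positive and determines the answer. Otherwise, $x$ is within distance $1/G$ of an integer point $z\neq v$. Then $z\in P$, hence $z\in P_v$ and $\psi_v(x)=0$. In both cases, the answer is the reference answer and $r_0(x)\ge0$. Since $r_0(v)=-1$, every $\frac12$-solution lies in $B_v$.

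In the maximum norm, we may take $L=G$ and $D,N\le R^{O(1)}$. For $\eps=\frac12$, this gives $\ell=\Theta(\log R)$. The claim follows from \eqref{eq:needle}.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[Interpolation of responses]
Let $\Omega=[0,N]$ with an integer $N\ge2$, and minimize $r_0(x)=\max_{y\in\Z}(-|x-y|)$. Here $L=1$, and the response is a nearest integer. For $\eps<\frac12$, evaluate at the six points
\[
0,\qquad\tfrac12\pm\eps,\qquad N-\tfrac12\pm\eps,\qquad N .
\]
Only the responses $0$, $1$, $N-1$, and $N$ occur. Nevertheless, $K_0(S)$ contains all $(x,y)\in[0,N]\times\Z$ with $|x-y|\le\frac12-\eps$. Hence $Q_S=\emptyset$, and $\frac12-\eps$ is certified as an $\eps$-solution. A certificate based on Lipschitz continuity alone needs an evaluation in every subinterval of length $4$, because otherwise it cannot exclude the value $-2$ at the midpoint.
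\end{example}

\begin{example}[Worst-case demand]
Suppose that a network is operated through a convex mixed-integer model with two bounded integer controls, such as the numbers of active machines at two stations, and arbitrarily many continuous ones. Let the model be jointly convex in the controls and the demand, and let its optimal cost be Lipschitz on the convex hull of $V$ demand scenarios. Then $\tau=4$. Some worst-case demand is a mixture of at most four scenarios, and $O(V^4\ell^\gamma)$ runs of the solver determine the worst-case cost up to $\eps$, whatever the size of the network.

If the demands range over a box in $\R^n$ instead, then $V=2^n$. Triangulating the three-dimensional faces gives an admissible family of size $O(2^nn^3)$. The dependence on $\eps$ remains polylogarithmic, but the bound is exponential in $n$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For Lipschitz value functions of jointly convex mixed-integer programs and fixed $\tau$, we have determined the evaluation complexity of \eqref{P} over polytopes with $V$ vertices up to polylogarithmic factors. For sufficiently small $\eps$, it is $V^\tau$. The polylogarithmic dependence on $1/\eps$ comes from the integer responses and cannot be obtained from values alone.

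The hidden constants are large, and we make no claim about the practical performance of RIC as stated. Two questions remain open. The first is whether the exponent of $\ell$ can be lowered from $2^{O(m\log m)}$ to $2^{O(m)}$. The second is whether a simple selection rule, such as repeatedly evaluating a suitable center of $Q_S$, achieves a polylogarithmic bound.

\appendix
\section{Solving the Covering Problem in Polynomial Time}\label{app}

For rational data, the polytopes $\Pi_T$, their splittings, and the points $\lambda(\xi)$ can be computed in polynomial time, and $|\cT|\le V^\tau$. Theorem~\ref{thm:time} thus follows from Theorem~\ref{thm:correct} and Lemma~\ref{lem:general} below.

In this appendix, $\Pi$ is rational, and ``polynomial'' refers to its encoding length and $\log N$. In fixed dimension, convex hulls, hyperplane arrangements, and integer programs~\cite{Lenstra} can be handled in polynomial time.

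\begin{lemma}\label{lem:base}
For fixed $d,q,k$ and $m_0=\dots=m_k=0$, the covering problem can be solved in polynomial time.
\end{lemma}

\begin{proof}
We use induction on $\dim\Pi$, for all $d$ and $q$. The case $\dim\Pi\le0$ is trivial, and so is the case that the affine hull of $\Pi$ has no integer point. Otherwise, we parametrize the integer points of the affine hull by a Hermite normal form. This preserves convex combinations, so we may assume that $\dim\Pi=d$.

Let $X_j=\Pi\cap2^j\Z^d$. For decreasing $j$, we compute a set $A_j\subseteq X$ of queried points that covers $X_j$ and is inclusion-minimal with this property. We start with the smallest $j$ such that $2^j>N$, for which $X_j\subseteq\{0\}$. The final set $A_0$ is a certificate.

Minimality implies $|A_j|\le(\log N)^{O(1)}$. To see this, label each $\xi\in X_j$ with an index $i$ such that $\xi\in K_i^F(A_j)$. Theorem~\ref{thm:cert}, applied to $2^{-j}\Pi$, gives a certificate of polylogarithmic size for this labeling. Replace each of its points by at most $d+1$ points of $A_j$ with the corresponding label whose convex hull contains it. The resulting subset of $A_j$ covers $X_j$, so it equals $A_j$.

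Given $A_{j+1}$, form the arrangement of the hyperplanes that describe $\Pi$ and the polytopes $K_i^F(A_{j+1})$. Let $Z\subseteq\Pi$ be a relatively open cell that misses all these polytopes. It contains no point of $2^{j+1}\Z^d$. If $Z$ is not full-dimensional, it lies in one hyperplane of the arrangement. Otherwise, (T2) gives an integer $a\ne0$ with $\wid_a(Z)\le2^{j+1}\omega_d$, which we find by integer programming from the vertices of the closure of $Z$. In both cases, $X_j\cap Z$ lies on at most $2\omega_d+1$ hyperplanes. For each such hyperplane $H$, solve the covering problem on $\Pi\cap H$ by induction.

The union of $A_{j+1}$ and all these certificates covers $X_j$. We obtain $A_j$ by deleting points one at a time as long as this remains true. Each test amounts to checking that no uncovered cell contains a point of $2^j\Z^d$. There are $O(\log N)$ stages, each with polynomially many recursive calls of polynomial size, and the recursion depth is at most $d$.
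\end{proof}

\begin{lemma}\label{lem:general}
For fixed $d,q,k,m_0,\dots,m_k$, the covering problem can be solved in polynomial time.
\end{lemma}

\begin{proof}
Let $c_\mu$ be the number of indices $i$ with $m_i=\mu$. We use induction on $(\dots,c_2,c_1)$ in the lexicographic order, for all $d$, $q$, and $c_0$. This order is well-founded, and Lemma~\ref{lem:base} is the base case. Fix $i$ with $m=m_i\ge1$. We make polynomially many calls to problems of two smaller kinds. In the first, $m_i$ is replaced by $0$. In the second, it is replaced by a constant number of copies of $m-1$. Below, $A$ denotes the set of all points queried so far.

\emph{Step 1: Subdivision into boxes.} Solve the covering problem in which the vector $y$ is dropped from all labels with index $i$. Afterwards, each $\xi\in X$ is either covered in the original problem or lies in the relative interior of a simplex whose vertices $\xi^0,\dots,\xi^e$ are queried points with labels $(i,y^0),\dots,(i,y^e)$. We enumerate all such simplices.

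For one of them, extend its barycentric coordinates $\lambda_0,\dots,\lambda_e$ to rational affine functions on $\R^d$, with a common denominator $H$ of polynomial encoding length. At the integer points of the relative interior, $1/H\le\lambda_j\le1$. These points therefore lie in $O((\log 2H)^{e+1})$ boxes
\[
\Gamma=\{\xi\in\conv\{\xi^0,\dots,\xi^e\}:\beta_j\le\lambda_j(\xi)\le2\beta_j\ \text{for all }j\},
\]
where the $\beta_j$ are powers of two. It remains to cover the integer points of one box $\Gamma$.

Put $\sigma(\xi)=\sum_j\lambda_j(\xi)y^j$. If a queried point $\xi'\in\Gamma$ has the label $(i,y')$, we call $g=y'-\sigma(\xi')$ a \emph{deviation}. For $\xi\in\Gamma$, the point $\xi''=2\xi-\xi'$ has non-negative barycentric coordinates, so $(\xi'',\sigma(\xi''))\in K_i^F(A)$. The midpoint of this point and $(\xi',y')$ is $(\xi,\sigma(\xi)+g/2)$. Thus, for any deviations $g^1,\dots,g^l$,
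\begin{equation}\label{eq:fiber}
\{\xi\}\times\big(\sigma(\xi)+\tfrac12\conv\{0,g^1,\dots,g^l\}\big)\subseteq K_i^F(A)\qquad\text{for all }\xi\in\Gamma .
\end{equation}

\emph{Step 2: Choice of a direction.} We proceed in phases and maintain linearly independent deviations $g^1,\dots,g^l$, starting with $l=0$. At the beginning of a phase, we search for a primitive $a\in\Z^m$ as follows. If $l<m$, take $a$ orthogonal to $g^1,\dots,g^l$. If $l=m$, require $|a\cdot g^j|\le2\omega_m$ for all $j$. If there is no such $a$, the simplex in \eqref{eq:fiber} has width greater than $\omega_m$ in every non-zero integer direction. By (T2), each of its translates contains an integer point. Then $\Gamma\cap\Z^d$ is covered, and we are done.

\emph{Step 3: Removal of one integer variable.} Put $\rho=4m\omega_m$ and
\[
\Pi'=\{(\xi,z):\xi\in\Gamma,\ z\le a\cdot\sigma(\xi)\le z+1-1/H\}.
\]
Each integer point $\xi\in\Gamma$ has exactly one integer lift $(\xi,z)\in\Pi'$. We solve a covering problem on $\Pi'$, answering the query $(\xi,z)$ by means of $F(\xi)$.
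\begin{itemize}
\item A label with an index other than $i$ is passed on unchanged.
\item For a label $(i,y)$ whose deviation $g$ satisfies $|a\cdot g|\le\rho$, write $U_ay=(z+j,\hat y)$. Then $j$ is an integer with $|j|\le\rho$. We answer with the new index $(i,j)$ and the vector $\hat y\in\Z^{m-1}$.
\item For a label $(i,y)$ with $|a\cdot g|>\rho$, we abort the phase.
\end{itemize}
Until an abort, the answers agree with a labeling in which the index $i$ is replaced by $2\rho+1$ indices with $m-1$ variables each. By induction, the phase takes polynomial time.

If the phase ends without an abort, then $A$ covers $\Gamma\cap\Z^d$. Indeed, let an integer point $(\xi,z,\hat y)$ be a convex combination of points with the index $(i,j)$. The same combination of the original points is the integer point $(\xi,U_a^{-1}(z+j,\hat y))\in K_i^F(A)$. For the other indices, we simply drop $z$.

\emph{Step 4: Number of phases.} Suppose that the phase is aborted by a deviation $g$. If $l<m$, then $g$ is linearly independent of $g^1,\dots,g^l$, and we append it. If $l=m$, write $g=\sum_j\alpha_jg^j$. The inequality $|a\cdot g|>4m\omega_m$ forces $|\alpha_j|>2$ for some $j$. Exchanging $g^j$ for $g$ at least doubles $|\det(g^1,\dots,g^m)|$, as in the rounding procedure of~\cite{Lenstra}. Deviations lie in $H^{-1}\Z^m\cap[-2N,2N]^m$, so this quantity stays between $H^{-m}$ and $m!(2N)^m$. Hence there are only polynomially many phases.
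\end{proof}

\end{document}
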